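# Buy Low, Sell High: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koolen and Vovk determined which payoffs an online trader can guarantee in terms of the upcrossings of a price sequence, and which of these guarantees cannot be improved. We give a short proof of their full theorem that uses no probability and no convexity. We write down a portfolio that is self-financing by the additivity of a measure. The same portfolio yields the matching lower bound: it leaves no surplus on certain paths, and the market can steer any rival strategy along such a path without letting it gain ground.

*Keywords:* Online investment, upcrossings, adjusters, probability-free option pricing

## 1. Introduction

An investor trades one security under the rules of Figure 1. She promises that once the price has been at or below $a$ and subsequently at or above $b$, her capital will stay at or above $G(a,b)$. Two questions arise:

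1. For which $G$ can she keep this promise?
2. For which $G$ is no better promise available?

Koolen and Vovk (2014) answered both with a single integral test. This paper gives a simpler proof of their answer.

> The price starts at $\omega_0=1$ and the capital at $K_0$.
> In each round $t=1,2,\dots$
> - Investor chooses a number of shares $S_t\in\mathbb R$.
> - Market chooses a price $\omega_t\ge0$.
> - The capital becomes $K_t=K_{t-1}+S_t(\omega_t-\omega_{t-1})$.
> - If $\omega_t=0$, the game ends.
>
> **Figure 1:** The trading game. The last rule is implicit in the original paper, and the theorem is false without it (Section 5.2).

### 1.1. Related work

#### 1.1.1. The original proof

The only earlier proof we know is that of Koolen and Vovk, who compute the cost of $G$ twice. Their lower bound takes an expectation under a random walk. It uses gambler's-ruin probabilities, independence of excursions, and estimates that turn a product into an integral. Their upper bound starts from a formula for the cost after an arbitrary history, and shows that it is concave in the next price by constructing sub-derivatives.

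We keep their idea of hedging each super-level set of $G$ separately, which extends the mixtures of threshold strategies used by Dawid et al. (2011). We also keep a price grid in the lower bound. Both computations are replaced by one identity, equation (6) below.

#### 1.1.2. Hedges and adversaries

Our portfolio is rebalanced only at new price minima, like the martingales of Azéma and Yor (see Carraro et al., 2012). Its value has the same shape as the integrand in Koolen and Vovk's conditional price formula, and as the auxiliary supermartingale of Koolen et al. (2025). The exponential in it is familiar from the drawdown formula of Lehoczky (1977), of which Fitzsimmons (2022) gives an excursion-theoretic proof.

Our adversary compares a rival with a reference strategy, in the spirit of the threat-based analysis of El-Yaniv et al. (2001). Moving the price against a position is a standard device in game-theoretic probability (Shafer and Vovk, 2001). We use no result from any of these works.

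### 1.2. Overview of results

We adopt the terminology of Koolen and Vovk. Let
$$D:=\{(a,b)\mid 0<a\le1,\ b\ge a\}.$$
A *candidate guarantee* is an upper semi-continuous function $G:D\to[0,\infty)$ that is decreasing in $a$ and increasing in $b$, both in the weak sense. Prices $\omega_0,\dots,\omega_t$ *upcross* $[a,b]$ if $\omega_i\le a$ and $\omega_j\ge b$ for some $i\le j\le t$.

A strategy *secures* $G$ if, on every price sequence and at every time $t$, it has $K_t\ge G(a,b)$ for all $(a,b)\in D$ upcrossed so far. A candidate is an *adjuster* if it can be secured from $K_0=1$. An adjuster $G$ is *admissible* if the only adjuster $G'\ge G$ is $G$ itself.

Define a measure $\mu$ on $D$ and a functional $\Phi$ by
$$\mu(A):=\int_A\frac{\mathrm da\,\mathrm db}{(b-a)^2},\qquad \Phi(G):=\int_0^\infty\Bigl(1-e^{-\mu\{G\ge h\}}\Bigr)\,\mathrm dh,$$
with $e^{-\infty}=0$. A candidate is *saturated* if
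$$G\ge s_G:=\inf\bigl\{h\ge0\bigm|\mu\{G\ge h\}<\infty\bigr\},$$
where $\inf\emptyset=\infty$.

**Theorem 1** (Characterisation; Koolen and Vovk, 2014, Theorem 3). *A candidate guarantee $G$ is an adjuster iff $\Phi(G)\le1$. It is an admissible adjuster iff $\Phi(G)=1$ and $G$ is saturated.*

### 1.3. Outline

Section 2 derives Theorem 1 from a pricing formula. Section 3 illustrates the hedge, and Section 4 proves the formula. Section 5 recovers conditional prices and comments on the price zero. The whole proof is in Sections 2 and 4.

## 2. Reduction to Option Pricing

The *corner* with vertex $(a,b)\in D$ is $N(a,b):=(0,a]\times[b,\infty)$. Its measure is $\int_0^a\mathrm dx/(b-x)$, so
$$e^{-\mu(N(a,b))}=1-\frac ab.\tag{1}$$
This is the only integral that the proof evaluates. Taking $a=b$ shows that $\mu(D)=\infty$. Formula (1) also holds for $b=\infty$, with $N(a,\infty):=\emptyset$.

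A relatively closed set $I\subseteq D$ is *north-west* if it contains the corner of each of its points. The super-level sets $\{G\ge h\}$ of a candidate are north-west.

**Theorem 2** (Price; Koolen and Vovk, 2014, Theorem 6). *A candidate guarantee $G$ can be secured from initial capital $K_0\in\mathbb R$ iff $K_0\ge\Phi(G)$.*

*Proof of Theorem 1 from Theorem 2.* The first claim is the case $K_0=1$.

Suppose $G$ is admissible. The integrand of $\Phi(G)$ equals 1 for $h<s_G$. Hence $s_G\le1$, and replacing $G$ by $\max\{G,s_G\}$ leaves $\Phi$ unchanged. Since $\mu(D)=\infty$, adding a non-negative constant to a candidate adds that constant to $\Phi$. So
$$\max\{G,s_G\}+1-\Phi(G)$$
is an adjuster that dominates $G$. It must equal $G$, which means that $G$ is saturated and $\Phi(G)=1$.

Conversely, suppose $G$ is saturated and $\Phi(G)=1$. Let $G'\ge G$ be a candidate with $G'(a,b)>G(a,b)$ at some point, and take any $h$ strictly between these two values. Then $h>s_G$, so $\mu\{G\ge h\}$ is finite. By upper semi-continuity, $G<h$ on a small square $[a-\epsilon,a]\times[b,b+\epsilon]$. By monotonicity, $G'\ge h$ on that square. Thus $\mu\{G'\ge h\}>\mu\{G\ge h\}$ for an interval of values of $h$. It follows that $\Phi(G')>1$, so $G'$ is not an adjuster. $\square$

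## 3. Example

To pay 1 on an upcrossing of $[a,b]$, it suffices to buy $1/b$ shares at price $a$ and sell them at price $b$. The cost is $a/b=1-e^{-\mu(N(a,b))}$.

Now let $I=N(1,2)\cup N(\frac12,1)$. The two corners intersect in $N(\frac12,2)$, so (1) gives $e^{-\mu(I)}=(\frac12\cdot\frac12)/\frac34=\frac13$. To pay 1 on an upcrossing in $I$, start with capital $\frac23$, held as $\frac13$ in cash and $\frac13$ of a share. This is worth 1 at the target price 2. If the price first falls to $\frac12$, the portfolio buys exactly one share, which is worth 1 at the new target price 1. The general hedge likewise spends cash to lower its target.

The guarantee $\mathbf 1_{N(1,2)}+\mathbf 1_{N(1/2,1)}$ has super-level sets $I$ and $N(\frac12,2)$, so it costs $\frac23+\frac14=\frac{11}{12}$. This is the value that Koolen and Vovk find by backward induction.

## 4. Proof of Theorem 2

We first build an account that hedges one north-west set. Investor's strategy combines such accounts, and Market's strategy uses Investor's as a benchmark.

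### 4.1. The account of a north-west set

Fix a north-west set $I$. Given the prices up to time $t$, define a *target* $c_t$, a rectangle $R_t$ and a number $q_t\in[0,1]$ by
$$\begin{aligned}
c_t&:=\min\{b\mid(\omega_s,b)\in I\text{ for some }0\le s\le t\},\\
R_t&:=(0,\omega_t]\times[c_t,c_{t-1}),\\
q_t&:=\exp\bigl(-\mu(I\setminus(R_0\cup\dots\cup R_t))\bigr).
\end{aligned}\tag{2}$$
Here $\min\emptyset=\infty$, $c_{-1}=\infty$ and $q_{-1}=e^{-\mu(I)}$. The minimum exists because $I$ is closed. The targets are positive and decreasing, and
$$c_t<c_{t-1}\quad\text{implies}\quad(\omega_t,c_t)\in I,\ \text{ and in particular }\ \omega_t\le c_t.\tag{3}$$
So the rectangles are disjoint subsets of $I$.

The *account of $I$* opens with $1-e^{-\mu(I)}$ in cash. At times $t=0,1,\dots$, for as long as $\omega_t<c_t$, it rebalances to
$$1-q_t\ \text{ in cash}\qquad\text{and}\qquad q_t/c_t\ \text{ shares}.\tag{4}$$
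At the first $t$ with $\omega_t\ge c_t$ it *closes*: it sells its shares and holds cash from then on.

**Lemma 3.** *The account is self-financing. Up to and including its closing time, its value is*
$$1-q_t\Bigl(1-\frac{\omega_t}{c_t}\Bigr).\tag{5}$$
*In particular, a closed account holds at least 1. The account has closed by time $t$ iff $\omega_0,\dots,\omega_t$ upcross some $[a,b]$ with $(a,b)\in I$.*

*Proof.* Portfolio (4) is worth (5) at price $\omega_t$, and the opening cash is (4) with $t=-1$. So we must check that the old and new portfolios have the same value:
$$q_{t-1}\Bigl(1-\frac{\omega_t}{c_{t-1}}\Bigr)=q_t\Bigl(1-\frac{\omega_t}{c_t}\Bigr).\tag{6}$$
If $c_t=c_{t-1}$, then $R_t$ is empty and nothing changes. Otherwise $N(\omega_t,c_t)$ is the disjoint union of $R_t$ and $N(\omega_t,c_{t-1})$, so (1) gives
$$e^{-\mu(R_t)}\Bigl(1-\frac{\omega_t}{c_{t-1}}\Bigr)=1-\frac{\omega_t}{c_t}.$$
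Multiplying by $q_t$ and using $q_te^{-\mu(R_t)}=q_{t-1}$ proves (6). We have only added measures, so infinite values are allowed.

If the account closes at time $t$, then $\omega_t\ge c_t$ and $(\omega_s,c_t)\in I$ for some $s\le t$. Thus $[\omega_s,c_t]$ has been upcrossed. Conversely, let $(a,b)\in I$, $\omega_i\le a$ and $\omega_j\ge b$, with $i\le j$. Since price zero ends the game, $\omega_i>0$, and so $(\omega_i,b)\in I$. Then $c_j\le b\le\omega_j$, and the account has closed by time $j$. $\square$

### 4.2. Upper bound from Investor strategy

Let $\Phi(G)<\infty$. The *canonical strategy* for $G$ runs the account of $\{G\ge h\}$ for every $h>0$ and integrates the holdings with respect to $\mathrm dh$. Its initial capital is $\Phi(G)$.

This is a legitimate strategy. The holdings are measurable in $h$, since $c_t$ is monotone in $h$ and $q_t$ is then measurable by Tonelli's theorem. Every account holds non-negative amounts of cash and shares. So the total position at a price $\omega_t>0$ lies in $[0,K_t/\omega_t]$, and position and capital stay finite by induction.

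Once $[a,b]$ has been upcrossed, every account with $h\le G(a,b)$ holds at least 1, by Lemma 3. The other accounts have non-negative value. Hence $K_t\ge G(a,b)$, and $G$ is secured. Any initial capital beyond $\Phi(G)$ can be left in cash.

### 4.3. Lower bound from Market strategy

Let $L$ be a finite set of prices that contains 0 and 1. An *$L$-path* runs from 1 to 0 by moves of two kinds:

- *up*, to the next higher point of $L$;
- *down*, to the highest point of $L$ strictly below all prices so far.

On these paths the accounts leave no surplus.

**Lemma 4.** *Let $I$ be a union of corners with vertices in $L^2$. At the end of an $L$-path, the account of $I$ is worth exactly 1 if it has closed, and exactly 0 otherwise.*

*Proof.* All finite targets belong to $L$. Suppose the account closes at time $t$. If $c_t<c_{t-1}$, then $\omega_t\le c_t$ by (3). If $c_t=c_{t-1}$, then $t\ge1$ and $\omega_{t-1}<c_t$. Upward moves skip no point of $L$, so again $\omega_t\le c_t$. In both cases $\omega_t=c_t$, and (5) equals 1.

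Suppose the account is still open at the final time $T$. Let $N(a,b)$ be one of the corners that form $I$. The running minimum visits every point of $L\cap[0,1]$, so there is a time $t$ with $\omega_t=a=\min_{s\le t}\omega_s$. Then $c_t\le b$, and
$$R_0\cup\dots\cup R_t\supseteq(0,a]\times[c_t,\infty)\supseteq N(a,b).$$
The rectangles therefore cover $I$. So $q_T=1$ and $\omega_T=0$, and (5) equals 0. $\square$

Now let a rival strategy, with positions $S'_t$ and capital $K'_t$, secure $G$. Every price sequence upcrosses $[1,1]$, so $K'_t\ge0$ always. It follows that $S'_t\ge0$, because a large enough price would make the capital of a short seller negative.

Round $G$ down to the bounded candidate
$$G_L:=\max_{(a,b)\in D\cap L^2}G(a,b)\,\mathbf 1_{N(a,b)}\ \le\ G.$$
Lemma 4 applies to each set $\{G_L\ge h\}$ with $h>0$. Let $S_t$ and $K_t$ be the positions and capital of the canonical strategy for $G_L$. Market plays as follows:

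> In round $t$, move up if $S_t>S'_t$, and move down otherwise.

At the highest point of $L$, every open account has an infinite target and so holds no shares. There Market moves down, so the rule never asks for an unavailable move. There are fewer than $|L|$ down moves in total, and fewer than $|L|$ up moves in a row. Hence the play is an $L$-path, ending at some time $T$.

Market's rule ensures $(S_t-S'_t)(\omega_t-\omega_{t-1})\ge0$, so $K_t-K'_t$ never decreases. By Lemma 4, $K_T$ is the Lebesgue measure of the set of levels $h>0$ whose accounts have closed. For each such $h$, Lemma 3 gives an upcrossed interval $[a,b]$ with
$$h\le G_L(a,b)\le G(a,b)\le K'_T.$$
Thus $K_T\le K'_T$, and therefore
$$\Phi(G_L)=K_0\le K'_0.\tag{7}$$

It remains to refine the grid. Take $L_n=2^{-n}\mathbb Z\cap[0,n]$ for $n\ge1$, and fix $h>0$. The sets $\{G_{L_n}\ge h\}$ increase to the union $J$ of the corners with dyadic vertices in $I:=\{G\ge h\}$.

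If $(a,b)$ and $(a+\epsilon,b-\epsilon)$ both lie in $I$ for some $\epsilon>0$, then so does a dyadic point in the square between them, and hence $(a,b)\in J$. So $I\setminus J$ meets each line of slope $-1$ at most once. By Fubini's theorem it is Lebesgue-null, and hence $\mu$-null.

Monotone convergence now gives $\Phi(G_{L_n})\uparrow\Phi(G)$, whether or not the limit is finite. By (7), $\Phi(G)\le K'_0$. This proves Theorem 2. $\square$

## 5. Discussion

Both bounds came from the value formula (5). It is at least 1 when the price passes the target, which makes the hedge safe against jumps. It is exactly 0 or 1 at the end of a grid path, which makes the hedge optimal. The canonical strategy never borrows or sells short, and the adversary is deterministic and finishes within $|L|^2$ rounds.

### 5.1. Conditional prices

Koolen and Vovk obtain Theorem 2 from a more general formula for the cost after an arbitrary history (their Theorem 8). That formula follows from Theorem 2 by rescaling.

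By monotonicity, the capital owed at any time is the largest value so far of $G(\min_{s\le t}\omega_s,\omega_t)$, taken over times with $\omega_t>0$. Consider a history with current price $r>0$, minimum $m$ and capital owed $C$. After dividing all future prices by $r$, the remaining task is exactly to secure the candidate
$$(a,b)\mapsto\max\bigl\{C,\ G(\min\{ra,m\},rb)\bigr\}.$$
The measure $\mathrm da\,\mathrm db/(b-a)^2$ is invariant under scaling. So Theorem 2 gives the cost as
$$C+\int_C^\infty\left(1-\exp\left(-\int_{\substack{0<a\le r,\ b\ge a\\ G(\min\{a,m\},b)\ge h}}\frac{\mathrm da\,\mathrm db}{(b-a)^2}\right)\right)\mathrm dh,$$
which is their formula.

### 5.2. The price zero

The original proof does not continue trading after the price hits zero, and the theorem requires this. Consider $G(a,b)=(b-a)^{1/2}a^{-1/4}$, which up to scaling is one of Koolen and Vovk's examples. It has $\mu\{G\ge h\}=2/h^2$, so a positive multiple of it passes the test $\Phi\le1$. Yet it would demand infinite capital after the prices $1,0,1$.

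One may instead require all prices to be strictly positive, and both theorems are unchanged. Indeed, a final drop to zero creates no new upcrossing, and capital is continuous in the last price. A strategy that secures $G$ for positive prices therefore also secures it in the game of Figure 1.
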